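# The Quadratic Cost of Byzantine Bursts (the case of frequency-filtered SGD)

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous parameter server must keep Byzantine workers from flooding it. Kardam (Damaskinos et al., 2018) does so with a frequency filter, which guarantees that at most $f$ of any $w$ consecutive accepted gradients are Byzantine, with $w=2f+1$. We determine how fast a server can learn from this guarantee. Suppose that, without faults, $\Theta(N)$ exact gradients are needed to find an $\epsilon$-stationary point of a smooth non-convex cost. We prove that, behind the filter, $\Theta(N+f\sqrt N+Nf^2/w)$ gradients are necessary and sufficient. The lower bound holds for every randomized server that makes no further use of the workers' identities, even if the workers also report Hessians. Normalized gradient descent attains it whenever $w\ge4f$, and majority voting does otherwise. For small $\epsilon$, Kardam's window therefore costs a factor $\Theta(f)$, and the widest window available with $n$ workers costs a factor $\Theta(1+f^2/n)$. We extend both bounds to noisy and stale gradients, without losing logarithmic factors.

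## 1. Introduction

Distributed stochastic gradient descent (SGD) relies on workers that may be slow, faulty or malicious. A synchronous server can defend itself by comparing many gradients computed on the same model (Blanchard et al., 2017). An asynchronous server would like to move after every gradient, which leaves it nothing to compare.

Kardam (Damaskinos et al., 2018) proposed to replace this comparison by smoothness. Its *frequency filter* ensures that honest gradients form a majority in every window of $2f+1$ updates. Its *Lipschitz filter* ensures that each gradient is close to its predecessor, and hence to a recent honest one. Its authors measure the price of resilience by the share of discarded gradients, and report a slowdown of order $f/n$. They leave open whether the frequency filter is too harsh.

The share of discarded gradients does not say how many *accepted* gradients are needed to learn. Assume for now that honest gradients are exact and fresh. Without faults, the answer is $\Theta(N)$, where $N=K\Delta/\epsilon^2$ for a cost with a $K$-Lipschitz gradient and initial gap $\Delta$ (Carmon et al., 2020). With faults, the server can ask for each gradient $2f+1$ times, which gives $O(fN)$. The appeal of Kardam's approach is that smoothness might close this gap in the server's favor.

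In this paper, we find the optimal complexity for every window width $w$:
$$\Theta\Big(N+f\sqrt N+\frac{f^2}{w}\,N\Big).$$
At Kardam's width, no test placed behind the frequency filter and blind to identities improves on majority voting by more than a constant factor. Wider windows help, and the factor $f^2/w$ becomes constant at $w\approx f^2$.

The square has a geometric explanation. During $f$ steps of length $\eta$, Byzantine workers can lead the server up a smooth cliff of height about $K(f\eta)^2$ while reporting a gentle descent. The following $w$ honest steps, on a slope $\epsilon$, recover only $w\eta\epsilon$. The main difficulty is to show that servers that backtrack, re-check old models or jump far away do no better. We build a chain of hidden cliffs, and an adversary that rations its lies so that no lucky guess exhausts them.

## 2. Computing Model

We consider a parameter server and $n$ workers. Time is measured in *epochs*, one for each gradient that passes the frequency filter. Table 1 collects the notation.

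| | |
|---|---|
| $f,\ w$ | At most $f\ge1$ lies in any $w\ge 2f+1$ consecutive epochs. |
| $\tau$ | Bound on the staleness of honest gradients. |
| $\epsilon$ | Target norm of the gradient. |
| $N$ | $K\Delta/\epsilon^2$. |
| $\nu$ | $1+\sigma^2/\epsilon^2$. |

**Table 1: Notation.**

**Assumption 1** (Smooth cost). *The cost $Q:\mathbb R^d\to\mathbb R$ has a $K$-Lipschitz gradient, and $Q(0)-\inf Q\le\Delta$.*

**Assumption 2** (Honest estimator). *For all $x$, $\mathbb E_\xi G(x,\xi)=\nabla Q(x)$ and $\mathbb E_\xi\|G(x,\xi)-\nabla Q(x)\|^2\le\sigma^2$.*

**Definition 1** (Window adversary). *In epoch $t$, the server publishes a model $x_t\in\mathbb R^d$, which is any randomized function of the earlier answers. The adversary picks a timestamp $l\in[\max(1,t-\tau),t]$, and a fresh independent sample $\xi_t$ is drawn. Knowing $Q$ and everything that has happened, the adversary answers either with $(G(x_l,\xi_t),l)$ or with another pair, called a* lie. *Any $w$ consecutive epochs contain at most $f$ lies.*

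We allow $w=\infty$, which means at most $f$ lies in total.

**Definition 2** (Complexity). *$T^*$ is the least $T$ such that, in every dimension, some server outputs after $T$ epochs a model $x_{T+1}$ with $\mathbb E\|\nabla Q(x_{T+1})\|\le\epsilon$, for every cost, estimator and adversary as above. The server knows all the parameters, including $K$.*

The *frequency filter of width $w$* accepts a gradient if and only if its sender is not among the last $w-1$ accepted senders. For $w=2f+1$ this is Kardam's rule. Indeed, that rule forbids any $f$ workers from filling more than $f$ of $2f+1$ consecutive places, which amounts to forbidding repetitions. A width above $n-f$ blocks the server when the Byzantine workers stay silent.

**Lemma 1** (What the filter allows). *Let $w\le n-f$ and fix $f$ Byzantine workers. A sequence of labels "honest" and "Byzantine" can be produced by senders that pass the filter if and only if any $w$ consecutive labels include at most $f$ Byzantine ones.*

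*Proof.* The senders in a window are distinct, so the condition is necessary. Conversely, if the next label is Byzantine, at most $f-1$ of the last $w-1$ senders are Byzantine, so a Byzantine worker is eligible. An honest worker is always eligible, since $n-f\ge w$. □

With exact gradients, Definition 1 thus describes a fixed Byzantine set and an adversarial scheduler, facing a server that uses identities only in the filter. It also describes faults that move between workers, in which case identities carry no information.

## 3. The Cost of a Window

In this section, we state the main result and then present its two halves. The longer proofs are given in full in the supplementary material. All implied constants are absolute, as are $N_0$ and $C_0=2^{15}$.

**Theorem 1** (Optimal complexity). *Let $N\ge N_0$, and assume that $\sigma=0$ or $w\ge C_0f\nu$. Then*
$$T^*=\Theta\Big(N\Big(\nu+\tau+\frac{f^2}{w}\Big)+f\big(\sqrt N+\nu\big)\Big).$$

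*Proof.* Combine Theorems 3 and 4 below. □

In the long run, the Byzantine workers cost as much as $f^2/w$ additional epochs of staleness. Their cost is absorbed when the staleness or the noise already exceeds this level, and dominates otherwise.

**Corollary 1** (Optimal slowdown). *Let $\sigma=\tau=0$, $n\ge3f+1$ and $N\ge\max(N_0,f^2)$. The slowdown $T^*/N$ is $\Theta(f)$ at Kardam's width $w=2f+1$, and $\Theta(1+f^2/n)$ at the largest width $w=n-f$. Some width gives a constant slowdown if and only if $f=O(\sqrt n)$.*

### 3.1. Upper Bound: Normalized Descent

Given gradient estimates $\hat g_1,\dots,\hat g_m$, the server follows the rule
$$p_1=0,\qquad p_{j+1}=p_j-\eta\,\hat g_j/\|\hat g_j\|,\tag{1}$$
with $0/0=0$. At the end, it outputs one of $p_1,\dots,p_m$ uniformly at random. Write $\kappa_j=\|\nabla Q(p_j)\|$ and $\delta_j=\|\hat g_j-\nabla Q(p_j)\|$. The analysis charges each bad step to nearby steps, at which the true gradient has almost the same norm.

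**Lemma 2** (Descent with bursts). *Let $q$ divide $m$, and cut $\{1,\dots,m\}$ into consecutive blocks of size $q$. If a set $\mathcal B$ has at most $q/4$ elements in each block, then*
$$\frac1m\sum_{j}\kappa_j\le\frac{2\Delta}{\eta m}+K\eta\Big(1+\frac{4q|\mathcal B|}{m}\Big)+\frac4m\sum_{j\notin\mathcal B}\delta_j .$$

*Proof.* The scalar product of $\nabla Q(p_j)$ with $\hat g_j/\|\hat g_j\|$ is at least $\kappa_j-2\delta_j$, and also at least $-\kappa_j$. We use the second bound on $\mathcal B$ and the first elsewhere. Summing the smoothness inequality along (1) gives
$$\sum_j\kappa_j\le\frac\Delta\eta+\frac{mK\eta}2+2\sum_{j\notin\mathcal B}\delta_j+2\sum_{j\in\mathcal B}\kappa_j .$$
Since $|\kappa_{j+1}-\kappa_j|\le K\eta$, each $\kappa_j$ exceeds the mean of its block by at most $K\eta q$. Hence $\sum_{j\in\mathcal B}\kappa_j\le\frac14\sum_j\kappa_j+K\eta q|\mathcal B|$. Substituting and rearranging proves the claim. □

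**Theorem 2** (One update per gradient). *Let $\sigma=\tau=0$, let $w\ge4f$, and let $4f$ divide $T$. Set $\Gamma=1+16f^2/w+16f^2/T$ and $\eta=\sqrt{2\Delta/(K\Gamma T)}$. Applying (1) to every answer gives*
$$\frac1T\sum_{t\le T}\|\nabla Q(x_t)\|\le\sqrt{8K\Delta\Gamma/T}.$$

*Proof.* Apply Lemma 2 with $m=T$, $q=4f$, and $\mathcal B$ the set of lies, for which $|\mathcal B|\le f+fT/w$. □

This server spends $O(d)$ time per gradient and needs no Lipschitz filter.

With noise or staleness, the server publishes each $p_j$ for a *stage* of $2b$ epochs and keeps the last $b$ answers $g_1,\dots,g_b$. It computes their geometric median $\mu_j$ and sets
$$\hat g_j=\mu_j+\frac1b\sum_{s\le b}\operatorname{clip}_\lambda(g_s-\mu_j),\qquad \operatorname{clip}_\lambda(v)=v\min(1,\lambda/\|v\|).\tag{2}$$

**Theorem 3** (Convergence guarantee). *If $N\ge1$, and $\sigma=0$ or $w\ge C_0f\nu$, then $T^*=O\big(N(\nu+\tau+f^2/w)+f(\sqrt N+\nu)\big)$.*

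### 3.2. Lower Bound: Hidden Cliffs

We first show the obstacle on Kardam itself.

**Example 1** (An endless descent). Take $d=1$, fresh gradients and a constant learning rate $\gamma$. Let $w$ workers answer in turn, with the $f$ Byzantine ones consecutive, and let every answer be $-g<0$. All empirical Lipschitz coefficients vanish, so both filters accept everything.

Each burst lies between two honest queries at distance $(f+1)\gamma g$. Let $Q'$ equal $-g$ plus a tent of area $w\gamma g^2$ on each such interval. Then $Q$ is periodic and every honest answer is correct. The tents have slope $4w/(\gamma(f+1)^2)$, which is at most $K$ as soon as $\gamma\ge4w/(K(f+1)^2)$. With such a learning rate, the server appears to descend forever on a bounded cost.

**Theorem 4** (Lower bound). *If $N\ge N_0$, then $T^*=\Omega\big(N(\nu+\tau+f^2/w)+f(\sqrt N+\nu)\big)$. The terms $N+f\sqrt N+Nf^2/w$ are necessary already for exact, fresh gradients, in dimension polynomial in $N$ and $f$.*

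*Proof.* (Sketch; see Section A.) A *level* is a periodic function of one hidden coordinate. It has slope $-1$, except on a cliff of width $\Theta(M)$ and height $\Theta(M^2)$, placed in one of $M\approx w/f$ positions. The next coordinate can be discovered only on this cliff. The initial gap pays for $\Theta(N/M^2)$ levels.

The adversary denies the cliff $\Theta(f)$ times before admitting it. The server must therefore query a constant fraction of the positions $\Theta(f)$ times each, and a level takes $\Omega(fM)$ epochs. The total is $\Omega(Nf/M)$.

A server may guess several positions in a row. The adversary therefore halves its number of denials after a short level and doubles it after a long one, which respects every window with certainty. A second chain, active only far from the origin, handles queries of large norm. □

**Remark 1** (Hessians). The costs used for these three terms are twice continuously differentiable, and the bound persists when answers include Hessians. Outside a ball, the costs equal a positive multiple of $\|x\|^2$ plus a constant. They thus also satisfy the moment and horizon assumptions of Damaskinos et al. (2018).

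**Remark 2** (Narrow windows). The condition on $w$ in Theorem 1 cannot be dropped. If $w\le f\sigma^2/(24\epsilon^2)$, then $T^*>2^{f-1}$ (Section A.5).

## 4. Related Work and Concluding Remarks

We know of no earlier tight bound for finding stationary points from gradients with bursts of arbitrary errors, even for $w=\infty$.

**Asynchronous Byzantine learning.** Xie et al. (2020) observed that Kardam can reject most honest gradients, and proposed validation on trusted data. Later methods use buffers (Yang & Li, 2023), weighted per-worker momenta for convex costs (Dahan & Levy, 2024), or decaying weights for frequent senders (Otsuka et al., 2026). These works analyze particular algorithms against a fixed Byzantine set. For synchronous rounds with changing Byzantine identities, Karimireddy et al. (2021) identified an error floor due to noise, of which Remark 2 is a version. Dorfman et al. (2024) treated a limited number of identity changes. Our term $Nf^2/w$ is present without any noise.

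**Lower bounds for stationary points.** Chain constructions give the fault-free bounds $\Omega(N)$ (Carmon et al., 2020) and $\Omega(N\sigma^2/\epsilon^2)$ (Arjevani et al., 2023). We follow these works and Woodworth & Srebro (2017) in hiding a chain along random directions and in bounding the queries. Our second chain is a variant of that of Carmon et al.

The closest construction is due to Chewi et al. (2023). They use a periodic slope with one hidden cliff to prove a fault-free $\Omega(\sqrt N)$ bound in dimension one. The idea of a single level is theirs, and the term $f\sqrt N$ is a direct adaptation of it. Their matching algorithm, combined with voting, succeeds with constant probability in $O(f\sqrt N)$ epochs in dimension one. Our main term needs two further ingredients: a way to chain cliffs without exposing their positions, and the rationing of lies.

**Inexact oracles.** Search with lies is a classical subject (Pelc, 2002). In optimization, recent lower bounds concern errors that may affect every gradient but have bounded size (Sangsiri & Tao, 2026; Shyam & Bullins, 2026). The building blocks of our upper bound are known: normalized steps (Cutkosky & Mehta, 2020; Bolatov et al., 2026), the geometric median (Minsker, 2015), centered clipping (Karimireddy et al., 2021), and mini-batching that discards stale gradients (Attia et al., 2024). The linear cost of staleness is also familiar (Arjevani et al., 2020).

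**Scope and open problems.** Our result measures what a harsher frequency filter buys, in accepted gradients. It does not measure the waiting time that the filter causes. The lower bound does not apply to servers that identify and exclude members of a fixed Byzantine set. It also uses the fact that workers, as in Kardam, do not report exact values of the cost. It remains open to find the smallest dimension in which the term $Nf^2/w$ appears, and to determine what replaces it when the Hessian is Lipschitz.

# Supplementary Material

We prove the lower bound in Section A and the general upper bound in Section B.

## A. Analysis of the Lower Bound

Fix integers $M\ge8$ and $H\ge1$, and a power of two $k\ge1$. Put $T=\lfloor HkM/32\rfloor$ and $J=T+1$. Until Section A.5, honest gradients are exact and fresh.

**Proposition 1** (Unscaled lower bound). *There are an absolute constant $\ell$, a random cost $Q$ in dimension $O(J^4)$, and an adversary with the following properties.*

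1. *$\nabla Q$ is $\ell$-Lipschitz and $Q(0)-\inf Q\le8HM^2$.*
2. *The adversary tells at most $H(k-1)$ lies in total, and at most $4k+48w/M$ lies in any $w$ consecutive epochs.*
3. *For every server, $\|\nabla Q(x_{T+1})\|\ge1/4$ with probability at least $1/2$.*

Let $S$ equal $0$ on $(-\infty,0]$, $6s^5-15s^4+10s^3$ on $[0,1]$, and $1$ on $[1,\infty)$. It is $C^2$, with $0\le S'\le2$ and $|S''|\le6$. Both derivatives vanish wherever $S\in\{0,1\}$. Let
$$h(s)=\int_0^s\big(1-S(|r|-1)\big)\,dr .$$
Then $h(s)=s$ on $[-1,1]$, $0\le h'\le1$ and $|h|\le2$.

### A.1. The Chain of Cliffs

Let $P=3M(M+2)$. For a *position* $\theta\in\{1,\dots,M\}$, let $Z_\theta$ be the union of the intervals $[\alpha,\alpha+3M)$ over $\alpha\in3M\theta+P\mathbb Z$. The sets $Z_1,\dots,Z_M$ are disjoint, and none meets $[-1,1]$.

We define a gate $a_\theta$ and a staircase $c_\theta$, with $c_\theta(0)=0$. Outside $Z_\theta$, set $a_\theta=c_\theta'=0$. On each interval of $Z_\theta$, for $r\in[0,3)$, set
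$$a_\theta(\alpha+Mr)=S(r)-S(r-2),\qquad c_\theta'(\alpha+Mr)=\frac PM\,S'(r-1).$$
Both functions are $C^2$, with second derivatives bounded by absolute constants. The staircase rises only where the gate is fully open:
$$a_\theta(s)<1\ \Longrightarrow\ c_\theta'(s)=0.\tag{3}$$
Moreover, $0\le a_\theta\le1$, $|a_\theta'|\le2/M\le1/4$ and $0\le c_\theta'\le6(M+2)$. The staircase rises by exactly $P$ in each period, so $|c_\theta(s)-s|\le P$.

Draw independent uniform positions $\theta_1,\dots,\theta_{H+1}$, and abbreviate $a_i=a_{\theta_i}$ and $c_i=c_{\theta_i}$. For $y\in\mathbb R^{H+1}$, with $a_0\equiv1$, let
$$F(y)=\sum_{i=1}^{H+1}\Big[c_i(y_i)-y_i+\big(1-a_{i-1}(y_{i-1})\big)h(y_i)\Big].$$
Let $F_i$ be the sum of the first $i$ terms, with $c_i(y_i)$ deleted from the last one. Thus $F_i$ depends only on $y_1,\dots,y_i$ and $\theta_1,\dots,\theta_{i-1}$.

**Lemma 3** (Cliffs). *(a) If $|y_{H+1}|\le1$, then $\partial_iF(y)\le-1/2$ for some $i$. (b) If $y_i\notin Z_{\theta_i}$ and $|y_j|\le1$ for all $j>i$, then $\nabla F(y)=\nabla F_i(y)$.*

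*Proof.* With the convention $y_{H+2}=0$,
$$\partial_jF=c_j'(y_j)-1+\big(1-a_{j-1}(y_{j-1})\big)h'(y_j)-a_j'(y_j)h(y_{j+1}).\tag{4}$$

(a) Take the first $i$ with $a_i(y_i)<1$. It exists because $a_{H+1}(y_{H+1})=0$. In (4) with $j=i$, the first term vanishes by (3), and the third by the minimality of $i$. The last is at most $1/2$ in absolute value.

(b) For $j<i$, the two partial derivatives have the same formula. For $j\ge i$, the functions $a_j$, $a_j'$ and $c_j'$ vanish at $y_j$. So (4) equals $\partial_iF_i$ for $j=i$, and equals $-1+h'(y_j)=0$ for $j>i$. □

We also have $F(0)=0$ and $|F|\le(H+1)(P+2)\le8HM^2$. By (4), $|\partial_jF|\le8M$.

### A.2. The Outer Chain

Let $e(s)=S(|s|-1)$ and $\psi(s)=\operatorname{sign}(s)\,e(s)$, so that $\psi'=|e'|$. For $z\in\mathbb R^J$, with $e(z_0)=1$, let
$$D(z)=8J+\sum_{j=1}^J\big[2e(z_{j-1})h(z_j/2)+4\psi(z_j)\big].$$
Then $0\le D\le16J$. Let $D_t$ be the same expression with the sum stopped at $j=t$.

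**Lemma 4** (Outer chain). *(a) If $|z_J|\le1$, then some $j$ has $|z_j|<2$ and $\partial_jD(z)\ge1$. (b) If $|z_j|\le1$ for all $j\ge t$, then $D$ and $D_t$ have the same value and gradient at $z$.*

*Proof.* With the convention $z_{J+1}=0$,
$$\partial_jD=e(z_{j-1})h'(z_j/2)+4\psi'(z_j)+2e'(z_j)h(z_{j+1}/2).$$
The last two terms have a nonnegative sum, since $|h|\le2$. For the first $j$ with $|z_j|<2$, the first term equals $1$. This proves (a). In (b), every summand with $j>t$ vanishes at $z$ together with its gradient. □

The same formula gives $0\le\partial_jD\le17$.

### A.3. The Cost Function

Set
$$B=17J+8M(H+1),\qquad R=16B,\qquad d_0=64JR^2 .$$
Then $D\le B$ and $\|\nabla F\|+\|\nabla D\|\le B$.

Let $\mathbb R^d$ consist of $H+1+J$ blocks of $d_0$ coordinates. Since $HM<32J$, we have $d=O(J^4)$. Draw vectors $u_1,\dots,u_{H+1},v_1,\dots,v_J$, each supported on its own block, with independent uniform entries $\pm d_0^{-1/2}$. These vectors are independent and orthonormal.

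Writing $r=\|x\|$, define
$$\rho(x)=\big(1-S(r/R-3)\big)x,\qquad\beta(x)=S(r/R-1),\qquad W(x)=\frac14\int_0^r s\,S(s/R-2)\,ds .$$
Let $y_i(x)=\langle u_i,\rho(x)\rangle$ and $z_j(x)=\langle v_j,\rho(x)\rangle$. The cost and its truncations are
$$Q(x)=F(y(x))+\beta(x)D(z(x))+W(x),$$
$$Q_{i,t}(x)=F_i(y(x))+\beta(x)D_t(z(x))+W(x).$$
The gradient of $Q$ involves $\nabla F$ but not the value of $F$, which would expose the cliffs.

**Proof of Proposition 1, item 1.** We have $Q(0)=0$ and $\beta D+W\ge0$, which gives the bound on the gap.

The Hessians of $F$ and $D$ are tridiagonal, with entries bounded by absolute constants. Their operator norms are therefore $O(1)$. The other ingredients satisfy the following bounds.

- $\|\rho\|\le4R$, the Jacobian of $\rho$ has norm at most $9$, and its second derivative has norm $O(1/R)$.
- $\|\nabla\beta\|\le2/R$ and $\|\nabla^2\beta\|=O(1/R^2)$.
- $\nabla W=S(r/R-2)\,x/4$ and $\|\nabla^2W\|\le2$.

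The chain and product rules give $\|\nabla^2Q\|=O(1+B/R+B/R^2)=O(1)$. □

**Lemma 5** (Large gradients). *If $|y_{H+1}(x)|\le1$ and $|z_J(x)|\le1$, then $\|\nabla Q(x)\|\ge1/4$.*

*Proof.* If $r\le2R$, then $\rho$ is the identity near $x$ and $\nabla W(x)=0$. For the index $i$ of Lemma 3(a),
$$\langle\nabla Q,u_i\rangle=\partial_iF+D\,\langle\nabla\beta,u_i\rangle\le-\tfrac12+2B/R=-\tfrac38 .$$

If $2R<r<3R$, then $\rho$ is the identity and $\beta=1$ near $x$. For the index $j$ of Lemma 4(a), $\langle\nabla Q,v_j\rangle\ge1-|z_j|/4\ge1/2$.

If $r\ge3R$, then $\beta=1$ near $x$ and $\nabla W=x/4$. Hence $\|\nabla Q\|\ge3R/4-9B=3B$. □

### A.4. The Adversary

We first define an *ideal run*. It starts at level $1$ with allowance $k_1=k$. At level $i$, epoch $t$ is a *hit* if $y_i(x_t)\in Z_{\theta_i}$.

- If epoch $t$ is the $k_i$-th hit of the level, the answer is $\nabla Q_{i+1,t}(x_t)$. Level $i$ then ends, and level $i+1$ starts at the next epoch.
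- Otherwise, the answer is $\nabla Q_{i,t}(x_t)$.

A level that ends is *long* if it lasted more than $k_iM/16$ epochs, and *short* otherwise. The next allowance is
$$k_{i+1}=\begin{cases}\min(2k_i,k)&\text{after a long level,}\\ \max(k_i/2,1)&\text{after a short level.}\end{cases}$$
The ideal run stops when level $H$ ends or when the server outputs $x_{T+1}$.

Consider a model $x_t$, $t\le T+1$, produced at level $i$. We call it a *leak* if $|y_j(x_t)|>1$ for some $j>i$, or $|z_j(x_t)|>1$ for some $j\ge t$.

The real adversary follows the ideal run until a leak occurs or level $H$ has ended. It answers the leak, and everything after either event, truthfully.

**Proof of Proposition 1, item 2.** Suppose that $x_t$ is not a leak. If the epoch is not a hit, the ideal answer equals $\nabla Q(x_t)$ by Lemmas 3(b) and 4(b). The same holds if the epoch ends level $i$: apply Lemma 3(b) with index $i+1$, using $|y_{i+1}(x_t)|\le1$. Level $i$ therefore contains at most $k_i-1$ lies, which gives the total.

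Now fix $w$ consecutive epochs. At most two levels meet this window without both starting and ending inside it. They contribute at most $2k$ lies.

The remaining levels of the window are consecutive. Let $A_{\rm long}$ be the sum of $k_i$ over the long ones. Their durations show that $A_{\rm long}\le16w/M$. Let $A_{\rm short}$ be the sum of $k_i$ over the short ones with $k_i\ge2$. The other short levels contain no lie and leave the allowance unchanged.

Each level counted in $A_{\rm short}$ lowers the allowance by $k_i/2$, and each long level raises it by at most $k_i$. The allowance stays in $[1,k]$, so $A_{\rm short}/2\le k+A_{\rm long}$. The number of lies in the window is thus at most
$$2k+A_{\rm long}+A_{\rm short}\le4k+48w/M.\qquad\square$$

**Lemma 6** (Leaks are rare). *The ideal run contains a leak with probability at most $1/4$.*

*Proof.* Fix $t$ and $i$. Consider the event that the ideal run produces $x_t$ at level $i$. This event, and the value of $x_t$ on it, are determined by the server's coins, the positions, and the vectors $u_1,\dots,u_i,v_1,\dots,v_{t-1}$. Condition on all of these.

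The remaining vectors are still independent sign vectors on disjoint blocks. The second moments of their scalar products with $\rho(x_t)$ therefore sum to at most $\|\rho(x_t)\|^2/d_0\le16R^2/d_0$. By Markov's inequality, this bounds the conditional probability that $x_t$ is a leak.

The events for different $i$ are disjoint. Summing over $t\le J$ gives $16JR^2/d_0=1/4$. □

**Lemma 7** (Levels take time). *In the ideal run, level $H$ ends with probability at most $1/4$.*

*Proof.* Fix $i$, and condition on the server's coins, all the vectors, and all positions except $\theta_i$. This determines whether and when level $i$ starts, as well as $k_i$.

From that epoch on, imagine answering with $\nabla Q_{i,t}(x_t)$ up to epoch $T$. The resulting queries do not depend on $\theta_i$. They agree with those of the ideal run up to and including the epoch at which level $i$ ends. The first $\lfloor k_iM/16\rfloor$ of them can put $k_i$ values of $y_i$ into at most $M/16$ of the disjoint sets $Z_1,\dots,Z_M$. Hence level $i$ ends and is short with probability at most $1/16$.

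By Markov's inequality, the number $s$ of short levels exceeds $H/4$ with probability at most $1/4$.

Suppose that $s\le H/4$ and that all $H$ levels end. The allowance starts at its maximum, and each long level with $k_i<k$ undoes an earlier halving. There are thus at most $s$ such levels. At least $H-2s\ge H/2$ levels are therefore long with $k_i=k$. Together they last more than $HkM/32\ge T$ epochs, a contradiction. □

**Proof of Proposition 1, item 3.** With probability at least $1/2$, there is no leak and level $H$ does not end. The real and ideal runs then coincide. The output is produced at a level $i\le H$ and is not a leak, so Lemma 5 applies to it. □

Lemmas 3(b) and 4(b) also hold for Hessians, because $S''=0$ wherever $S\in\{0,1\}$. The adversary can therefore attach the Hessian of the same truncation to each ideal answer, and the proof is unchanged. Also, $Q(x)-\|x\|^2/8$ is constant for $r\ge4R$. This proves Remark 1.

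### A.5. Proof of Theorem 4

**Scaling.** Let $s=16\ell\epsilon/K$, and replace $Q$ by $x\mapsto(Ks^2/\ell)\,Q(x/s)$. Its gradient, $16\epsilon\nabla Q(x/s)$, is $K$-Lipschitz. Its gap is at most $\Delta$ provided that
$$HM^2\le N':=N/(2048\,\ell).$$
By item 3, the expected gradient norm at the output is at least $2\epsilon$. For each server, this also holds for some fixed realization of the cost. Hence $T^*>\lfloor HkM/32\rfloor$ whenever the adversary respects the window. We choose $N_0$ so that $N'\ge256$.

**The terms $N$ and $N\tau$.** Take $k=1$, $M=8$ and $H=\lfloor N'/64\rfloor$. There are no lies, and $T^*>\lfloor H/4\rfloor=\Omega(N)$.

With staleness, cut time into blocks of $\tau+1$ epochs, and answer throughout each block with the gradient at its first model. A server that runs for $T'$ epochs can then be simulated with $\lceil T'/(\tau+1)\rceil$ fresh queries. Thus $T^*>(\tau+1)\lfloor H/4\rfloor$.

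**The terms $Nf^2/w$ and $f\sqrt N$.** Both are $O(N)$ if $f<8$, so let $f\ge8$. Let $k$ be the power of two in $(f/16,f/8]$, and let $M_0=\lceil96w/f\rceil$.

- If $M_0^2\le N'$, take $M=M_0$ and $H=\lfloor N'/M^2\rfloor$. Every window contains at most $4k+48w/M\le f$ lies.
- Otherwise, take $M=\lfloor\sqrt{N'}\rfloor$ and $H=1$. There are fewer than $f$ lies in total.

In both cases, $HM\ge\frac12\max(N'/M_0,\sqrt{N'})$. Therefore $T^*=\Omega(Nf^2/w+f\sqrt N)$.

**The term $N\sigma^2/\epsilon^2$.** We use Theorem 3 of Arjevani et al. (2023). It states that, under Assumptions 1 and 2 and for $\epsilon$ at most a small absolute multiple of $\sqrt{K\Delta}$, every randomized algorithm needs $\Omega(K\Delta\sigma^2/\epsilon^4)$ honest stochastic gradients to ensure $\mathbb E\|\nabla Q\|\le\epsilon$ in sufficiently high dimension. We increase $N_0$ if necessary.

**The term $f\nu$.** If $\sigma\le2\epsilon$, this term is $O(f\sqrt N)$. Otherwise, let $p=4\epsilon^2/\sigma^2$ and $\xi\sim\mathrm{Bernoulli}(p)$. In dimension one, consider
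$$Q_\pm(x)=Kx^2/2\pm2\epsilon x,\qquad G_\pm(x,\xi)=Kx\pm2\epsilon\xi/p .$$
Both pairs satisfy Assumptions 1 and 2. When $\xi_t=1$, the adversary answers $Kx_t$ if the window permits a lie.

Suppose that, with probability at least $3/4$, no window of the run contains more than $f$ ones. On this event, the server sees the same answers under both signs. Since $|Q_+'|+|Q_-'|\ge4\epsilon$ everywhere, one of the two expected errors is at least $3\epsilon/2$.

By Markov's inequality, the supposition holds for runs of at most $f/(4p)$ epochs. Hence $T^*>f\sigma^2/(16\epsilon^2)$. Taking the largest of all these bounds proves Theorem 4. □

**Proof of Remark 2.** Use the last construction, in which now $wp\le f/6$. A given window contains more than $f$ ones with probability at most $\big(\mathrm e\,wp/(f+1)\big)^{f+1}\le2^{-f-1}$. By a union bound, the supposition holds for runs of $2^{f-1}$ epochs. □

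## B. Convergence Analysis

Assume $b\ge\tau$, so that every honest answer kept in stage $j$ was computed at $p_j$. For each of the $b$ kept epochs, including those with a lie, let $\zeta_s=G(p_j,\xi_s)-\nabla Q(p_j)$. Put $\bar\zeta_j=\frac1b\sum_s\zeta_s$ and $V_j^2=\frac1b\sum_s\|\zeta_s\|^2$. Assumption 2 gives $\mathbb E\|\bar\zeta_j\|\le\sigma/\sqrt b$ and $\mathbb EV_j^2\le\sigma^2$.

**Lemma 8** (Error of a stage). *If $L_j\le b/4$ of the kept answers are lies, then the estimate (2) satisfies*
$$\delta_j\le\|\bar\zeta_j\|+7V_j^2/\lambda+2\lambda L_j/b .$$

*Proof.* Translate all vectors so that $\nabla Q(p_j)=0$. By definition of the geometric median, $\sum_s(\|g_s-\mu_j\|-\|g_s\|)\le0$. An honest term is at least $\|\mu_j\|-2\|\zeta_s\|$, and any other term is at least $-\|\mu_j\|$. Hence $(b-2L_j)\|\mu_j\|\le2bV_j$, which gives $\|\mu_j\|\le4V_j$.

In (2), keep $\mu_j$ fixed and replace each lie by its $\zeta_s$. This changes the result by at most $2\lambda L_j/b$.

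Clipping moves a vector $v$ by $(\|v\|-\lambda)_+\le\|v\|^2/(4\lambda)$, and the mean of $\|\zeta_s-\mu_j\|^2$ is at most $25V_j^2$. Removing the clipping therefore changes the result by at most $25V_j^2/(4\lambda)$. What remains is $\bar\zeta_j$. □

**Proof of Theorem 3.** Assume first that $w\ge C_0f\nu$. Choose
$$b=\Big\lceil\tau+C_0\Big(\nu+\frac{f^2}w+\frac f{\sqrt N}+\frac{f\nu}N\Big)\Big\rceil,\qquad q=\Big\lceil\frac{32f}b\Big\rceil,\qquad\eta=\frac\epsilon{8K},\qquad\lambda=224\,\nu\epsilon .$$
Let $m$ be the least multiple of $q$ that is at least $128N$. Since $q\le1+\sqrt N$, we have $m=O(N)$. The number of epochs, $2bm$, is thus of the claimed order.

Let $\mathcal B=\{j:L_j>b/4\}$. Any $q$ consecutive stages contain at most $f+2qbf/w$ lies. They therefore contain at most $4f/b+8qf/w\le q/4$ elements of $\mathcal B$, and Lemma 2 applies.

Put $\varphi=f/(mb)+2f/w$. Over the whole run, $\sum_jL_j\le\varphi mb$, and so $|\mathcal B|\le4\varphi m$.

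Lemmas 2 and 8 hold for every outcome. We extend the sums of the nonnegative noise terms to all stages and take expectations:
$$\mathbb E\,\frac1m\sum_j\kappa_j\le\frac{2\Delta}{\eta m}+K\eta+\frac{4\sigma}{\sqrt b}+\frac{28\sigma^2}\lambda+\big(16K\eta q+8\lambda\big)\varphi .$$
Each of the first four terms is at most $\epsilon/8$. The last equals $(2q+1792\nu)\varphi\,\epsilon$, which is at most
$$1794\Big(\frac{f\nu}{mb}+\frac{2f\nu}w+\frac{f^2}{mb^2}+\frac{2f^2}{bw}\Big)\epsilon\le\frac{1794\cdot6}{C_0}\,\epsilon<\frac\epsilon2 .$$
A uniformly chosen iterate thus has expected gradient norm at most $\epsilon$.

It remains to treat $\sigma=0$ and $2f+1\le w<C_0f$. The server publishes each model for $\tau+2f+1$ epochs. The majority vector among the last $2f+1$ answers is then the exact gradient. Lemma 2, with $q=1$ and $\mathcal B=\emptyset$, shows that $O(N)$ steps suffice. This takes $O(N(\tau+f))$ epochs, and $f\le C_0f^2/w$. □
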